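# Recentering Rotational Prior Knowledge for SVMs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prior knowledge can be supplied to a linear support vector machine by confining the normal of its hyperplane to a cone. Epshteyn and DeJong proved that every narrowing of the cone lowers the fat-shattering dimension at some margin. We give a simpler proof of this theorem. Subtracting one fixed linear function from all hypotheses leaves the fat-shattering dimension unchanged and turns the conic constraint into a bound on the slope. A single labeling then rules out shattering, and no spherical geometry or trigonometry is needed. The same subtraction also determines the exact margins at which $m$ points in $\mathbb{R}^n$ can be shattered, for all $2\le m\le n$.

## 1 Introduction

Support vector machines (SVMs) [1] often have to be trained on few labeled examples. Knowledge of the domain can make up for some of the missing data. An expert may know, for instance, that a feature favors one of the two classes, or may be able to guess the direction of the whole weight vector. Such knowledge shrinks the hypothesis space, and one would like the standard measures of capacity to register the gain.

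In this work, we consider knowledge about the direction of the weight vector. Epshteyn and DeJong [2] introduce these rotational constraints for SVMs. They show that the VC dimension falls by only one, however narrow the cone of admissible directions is. Their main theorem states that the fat-shattering dimension keeps decreasing as the cone narrows. In later work [3], they bound the fat-shattering dimension of classifiers constrained by a generative prior. Both arguments compare pairs of hyperplanes and estimate the angles between their normals.

The only earlier proof of the main theorem that we know is the one in [2]. We show that its comparison of hyperplanes can be avoided by measuring each normal from the center of the rim of the admissible spherical cap. All admissible normals then become short, and the theorem reduces to the fact that a function of small slope cannot vary much. The two ingredients are standard. Enclosing a cap in the ball spanned by its rim is a device from convex geometry [4, Lemma 2.2], and translating a class by a fixed function is familiar in VC theory [5]. Our contribution is to combine them. We prove every step directly.

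## 2 Preliminaries

A linear SVM labels a point $x\in\mathbb{R}^n$ by the sign¹ of an affine function $f(x)=\omega^Tx+\theta$. We call $\omega$ the slope of $f$. All norms are Euclidean, and all margins $\gamma$ are positive. The capacity of a class of binary classifiers is measured as follows:

**Definition 1.** *A class $F$ of $\{-1,1\}$-valued functions shatters $x^1,\dots,x^m$ if every labeling $b\in\{-1,1\}^m$ of these points is produced by a member of $F$. The VC dimension of $F$ is the largest number of points that it shatters.*

For real-valued functions, the margin is taken into account:

**Definition 2.** *A class $F$ of real-valued functions $\gamma$-shatters $x^1,\dots,x^m$, with witnesses $r^1,\dots,r^m\in\mathbb{R}$, if every $b\in\{-1,1\}^m$ admits an $f\in F$ such that $b_i(f(x^i)-r^i)\ge\gamma$ for all $i$. The fat-shattering dimension $\mathrm{fat}_F(\gamma)$ is the largest number of points that $F$ can $\gamma$-shatter.*

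Subtracting a fixed function $h$ from every member of $F$ does not change $\mathrm{fat}_F$: replace each witness $r^i$ by $r^i-h(x^i)$.

¹ As in [2], zero is given the sign $+1$.

## 3 Problem Formulation and Generalization Error

A sign constraint prescribes the sign of one weight. A conic constraint requires a unit normal $\omega$ to satisfy $\omega^Tv>\rho$, where the unit vector $v$ is the prior direction and $\rho<1$ is the strength of the prior. We number the two theorems of this section as in [2].

The first theorem concerns the VC dimension and is independent of the main one. We include it for completeness. The proof is the linear dependence argument of Dudley [6] and Wenocur and Dudley [5], which makes Radon's theorem and the case distinction in [2] unnecessary.

**Theorem 1.** *The class $F_C=\{x\mapsto \mathrm{sign}(\omega^Tx+\theta):\omega_1>0\}$ on $\mathbb{R}^n$ has VC dimension $n$.*

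*Proof.* The function $x_1+b_1+\sum_{j\ge2}(b_j-b_1)x_j$ takes the values $b_1,\dots,b_n$ at the origin and the coordinate vectors $e_2,\dots,e_n$. Hence these $n$ points are shattered.

Given $n+1$ points, the vectors $(1,x^i_2,\dots,x^i_n)\in\mathbb{R}^n$ satisfy a nontrivial linear relation with coefficients $\lambda_i$. Negating the relation if necessary, assume $\sum_i\lambda_ix^i_1\ge0$. Whenever $\omega_1>0$,

$$\sum_i\lambda_i(\omega^Tx^i+\theta)=\omega_1\sum_i\lambda_ix^i_1\ge0. \tag{1}$$

Some $\lambda_i$ is positive, since $\sum_i\lambda_i=0$. A classifier that gave the label $-1$ exactly to the points with $\lambda_i>0$ would therefore make the left side of (1) negative. □

We now turn to the main theorem. Fix $n\ge2$, $R>0$ and a unit vector $v\in\mathbb{R}^n$. For $0\le\rho<1$, consider the following functions on the ball $\|x\|\le R$:²

$$F_{v,\rho}=\{x\mapsto\omega^Tx+\theta:\ \|\omega\|=1,\ \omega^Tv>\rho,\ \theta\in\mathbb{R}\}.$$

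Their fat-shattering dimensions are compared in the sense of [2]:

**Definition 3.** *A family of functions $d_\rho(\gamma)$ decreases with increasing $\rho$ if, whenever $\rho'<\rho$, the inequality $d_\rho(\gamma)\le d_{\rho'}(\gamma)$ holds for every $\gamma$ and is strict for some $\gamma$.*

**Theorem 2.** *$\mathrm{fat}_{F_{v,\rho}}(\gamma)$ decreases with increasing $\rho\in[0,1)$.*

*Proof.* Let $0\le\rho'<\rho<1$, $\sigma=\sqrt{1-\rho^2}$ and $\gamma=R\sigma$. Since $F_{v,\rho}\subseteq F_{v,\rho'}$, it suffices to show that the larger class $\gamma$-shatters two points and the smaller one does not. Subtract $\rho v^Tx$ from every function in both classes.

In the smaller class, every slope is now shorter than $\sigma$, because

$$\|\omega-\rho v\|^2=1-2\rho\,\omega^Tv+\rho^2<1-\rho^2. \tag{2}$$

So any two values of one function differ by less than $2R\sigma=2\gamma$. But for two points with witnesses $r^1\ge r^2$, the labeling $(1,-1)$ requires a difference of at least $2\gamma$.

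The larger class admits the unit normals $\rho v\pm\sigma u$, where $u$ is a unit vector orthogonal to $v$. So it now contains the functions $\pm\sigma u^Tx+\theta$, whose values at $Ru$ and $-Ru$ are $\theta\pm\gamma$ and $\theta\mp\gamma$. Taking $\theta\in\{0,\pm2\gamma\}$ realizes all four labelings with witnesses $0$. □

The test margin $\gamma$ and the points $\pm Ru$ are those of [2]. The simplification is in the upper bound, which is the substance of the theorem. The proof in [2] takes two hyperplanes with opposite labelings and combines four margin inequalities to bound the distance between their normals. It converts that distance into an inner product, and then obtains a contradiction from the triangle inequality for angles and a trigonometric computation. The proof above uses one hyperplane, one expanded square and the Cauchy–Schwarz inequality. It also explains the choice of margin: $\sigma$ is the radius of a ball that contains the cap, and $\rho v\pm\sigma u$ are the ends of a diameter of that ball.

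² These conditions are those of [2], where the conic constraint is defined for $\rho<1$ and the proof uses two distinct points on an axis orthogonal to $v$. For $n=1$ or $R=0$ the class does not depend on $\rho$, so no strict decrease is possible.

## 4 Exact Margins

The proof of Theorem 2 is complete, but it shows a decrease only from two points to one. We now show that the same subtraction handles larger sets. For $m\ge2$, put

$$q_m=\begin{cases}m,& m\text{ even},\\ m-1/m,& m\text{ odd},\end{cases}\qquad c_m=\sqrt{\frac{m}{(m-1)q_m}}.$$

The constant $c_m$ is the margin at which unconstrained hyperplanes shatter a regular simplex with $m$ vertices inscribed in the unit sphere. Hush and Scovel [7] proved that this configuration is optimal in the unconstrained problem. We use their simplex, together with the standard method of averaging over labelings [8,9].

**Theorem 3.** *Let $0\le\rho<1$ and $2\le m\le n$. Then $\mathrm{fat}_{F_{v,\rho}}(\gamma)\ge m$ if and only if $\gamma<c_mR\sqrt{1-\rho^2}$. The "only if" part holds for every $m\ge2$.*

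*Proof.* Write $q=q_m$, $c=c_m$ and $\sigma=\sqrt{1-\rho^2}$. For points $x^1,\dots,x^m$ and a labeling $b$ with mean $\bar b$, let $a_i=b_i-\bar b$ and $z=\sum_ia_ix^i$. Then

$$\sum_ia_i=0,\qquad a_ib_i\ge0,\qquad \sum_ia_ib_i=\sum_ia_i^2=m(1-\bar b^2)\le q. \tag{3}$$

The last inequality is an equality if $b$ is balanced, meaning that $|\sum_ib_i|\le1$.

First, suppose that the points are $\gamma$-shattered, and choose one function for each labeling. If $\rho=0$, these finitely many functions also satisfy the constraint for some positive $\rho$, and the conclusion for that $\rho$ is stronger. So assume $\rho>0$ and subtract $\rho v^Tx$. By (2), the slopes of the chosen functions now have length at most some $s<\sigma$. Let $r^i$ be the new witnesses. For balanced $b$, multiply the $i$th inequality of Definition 2 by $a_ib_i$ and sum over $i$. By (3), the offset cancels and

$$\gamma q\le s\|z\|-\sum_ia_ir^i. \tag{4}$$

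Let $b$ be a uniformly random balanced labeling. Symmetry under permutations and (3) give $\mathbb{E}a_i=0$, $\mathbb{E}a_i^2=q/m$, and $\mathbb{E}a_ia_j=-q/(m(m-1))$ for $i\ne j$. Therefore

$$\mathbb{E}\|z\|^2=\frac{q}{m-1}\Big(\sum_i\|x^i\|^2-\frac1m\Big\|\sum_ix^i\Big\|^2\Big)\le\frac{qmR^2}{m-1}=(qcR)^2. \tag{5}$$

Thus $\mathbb{E}\|z\|\le qcR$, and averaging (4) yields $\gamma\le scR<\sigma cR$.

Now suppose that $\gamma<\sigma cR$ and $m\le n$. The subspace orthogonal to $v$ has dimension at least $m-1$, so it contains a regular simplex with $\|x^i\|=R$ and $(x^i)^Tx^j=-R^2/(m-1)$ for $i\ne j$. For any labeling $b$ we have $z^Tx^i=\kappa a_i$, where $\kappa=mR^2/(m-1)$. Hence $w=\gamma z/\kappa$ is orthogonal to $v$ and satisfies

$$w^Tx^i=\gamma a_i,\qquad \|w\|^2=\frac{\gamma^2}{\kappa}\sum_ia_i^2\le\frac{\gamma^2}{c^2R^2}<\sigma^2. \tag{6}$$

The unit vector $\omega=w+\sqrt{1-\|w\|^2}\,v$ therefore has $\omega^Tv>\rho$. With $\theta=\gamma\bar b$ we get $\omega^Tx^i+\theta=\gamma b_i$ for all $i$, so the simplex is $\gamma$-shattered with witnesses $0$. □

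Consequently, raising the strength of the prior from $\rho'$ to $\rho$ strictly lowers the fat-shattering dimension throughout each of the intervals

$$c_mR\sqrt{1-\rho^2}\ \le\ \gamma\ <\ c_mR\sqrt{1-\rho'^2},\qquad m=2,\dots,n.$$

Since $c_m^{-2}\ge(m-1)(1-m^{-2})>m-2$, the theorem also gives a bound that does not depend on $n$:

$$\mathrm{fat}_{F_{v,\rho}}(\gamma)<2+\frac{R^2(1-\rho^2)}{\gamma^2}. \tag{7}$$

## 5 Conclusions

We gave a short proof that stronger conic priors lower the fat-shattering dimension. The witnesses absorb the fixed part $\rho v$ of the normal, and what remains is controlled by the radius $\sqrt{1-\rho^2}$ of the cap's rim. For sets of $2$ to $n$ points, this radius is exactly the factor by which the prior reduces the critical margin.

Related work includes covering number and Rademacher bounds under linear, quadratic and conic side knowledge [10], and Rademacher bounds for linear models within a given angle of a reference model [11]. Balanced labelings are also used to cancel the offset in recent margin bounds for Banach spaces [12]. The bounds in these studies do not by themselves give the strict decrease asserted by Theorem 2.
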